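# Square-Root and Cube-Root Laws for the Limiting Step Size of mS2GD-PDSBB

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mS2GD-PDSBB algorithm computes a Barzilai-Borwein step from subgradients, and uses the mean of its past steps whenever the denominator is at most a threshold $\varepsilon$. As the iterates converge, the step size freezes. We determine how small the frozen step can be. Up to logarithmic factors, the worst case is of order $\varepsilon^{1/2}$ for Lipschitz regularizers and $\varepsilon^{1/3}$ for the $\ell_1$ norm, while minimum-norm subgradients incur no polynomial loss. This gives linear convergence with high probability at a rate whose exponents are sharp, and it corrects the published rate. The threshold also has a provable benefit: choosing it equal to the target accuracy $\delta$ reduces the worst-case number of epochs from $\Omega(\delta^{-1})$ to $\tilde O(\delta^{-1/2})$.

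Keywords: Barzilai-Borwein step size; mS2GD algorithm; subgradient selection; worst-case complexity

## INTRODUCTION

Regularized learning from $n$ samples leads to the problem

$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F=\frac1n\sum_{i=1}^nf_i,\qquad R(w)=\frac{\lambda_2}{2}\|w\|^2+h(w),\tag{1}$$

where the losses $f_i$ are smooth and convex, and $h$ is convex and $G$-Lipschitz. The elastic net has $h=\lambda_1\|\cdot\|_1$ and $G=\lambda_1\sqrt d$.

For strongly convex $P$, Prox-SVRG (Xiao & Zhang 2014) and mini-batch semi-stochastic gradient descent (mS2GD) (Konečný et al. 2016) converge linearly with a tuned step. Tan et al. (2016) replaced tuning by the Barzilai-Borwein (BB) quotient (Barzilai & Borwein 1988) for smooth problems. Li, Wang and Giannakis (2020) refined that analysis, and Yang et al. (2018) brought the quotient to mS2GD. For composite problems, Yu et al. (2020) formed secants from $\nabla F$ alone, and Jin et al. (2026) clipped the step to a prescribed interval.

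Shi, Shuib and Alwadood (2026) took a different route. Their mS2GD-PDSBB algorithm forms secants from subgradients of $P$. When the denominator is at most $\varepsilon$, it uses the mean of all earlier steps. They observed that the step settles at a constant, and they stated a linear rate independent of $\varepsilon$ and $G$. However, their proof replaces the step by an upper bound in a term that requires a lower bound. Smoothness cannot supply that lower bound, because a jump in the subgradient can make the BB quotient very small. Table 1 shows the gap.

TABLE 1. Lower bounds on the step size in analyses of stochastic BB methods

| Authors | Secant formed from | Lower bound on the step |
|---|---|---|
| Tan et al. (2016); Li, Wang & Giannakis (2020) | gradients of a smooth objective | from smoothness |
| Yu et al. (2020) | gradients of $F$ | from smoothness |
| Jin et al. (2026) | component gradients | imposed by clipping |
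| Shi, Shuib & Alwadood (2026) | subgradients of $P$ | none |
| This paper | subgradients of $P$ | sharp up to logarithms |

We ask at what value the step freezes in the worst case. Let $m$ be the inner-loop bound, $b$ the mini-batch size and $L$ the smoothness constant. For an initial step $\eta_0\le1/(mL)$ and small $\varepsilon$, the answer up to logarithms is

$$\eta_\infty=\eta_0\left(\frac{b\varepsilon}{m\eta_0G^2}\right)^{\vartheta},\qquad 
\vartheta=\begin{cases}1/2&\text{for general }h,\\ 1/3&\text{for }h=\lambda_1\|\cdot\|_1,\\ 0&\text{for minimum-norm subgradients.}\end{cases}\tag{2}$$

Bounding each step separately gives only $\vartheta=1$. The improvement comes from the fact that repeated small BB steps force the trajectory to turn, and turning uses up the norm of the least subgradient.

The next section proves the guarantee and derives the complexity. The third section constructs matching instances, and the last section concludes.

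## MATERIALS AND METHODS

### MS2GD-PDSBB ALGORITHM

**Algorithm 1** (Shi, Shuib & Alwadood 2026). Given $x_0,\eta_0,m,b$ and $\varepsilon>0$, perform the following in each epoch $k=0,1,\dots$

1. Compute $\nabla F(x_k)$ and select $g_k\in\partial P(x_k)$.
2. If $k\ge1$, put $s_{k-1}=x_k-x_{k-1}$, $y_{k-1}=g_k-g_{k-1}$ and
$$\eta_k=\frac bm\frac{\|s_{k-1}\|^2}{s_{k-1}^Ty_{k-1}}\ \text{ if }s_{k-1}^Ty_{k-1}>\varepsilon,\qquad \eta_k=\frac1k\sum_{j<k}\eta_j\ \text{ otherwise.}$$
3. Draw $t_k$ uniformly from $\{1,\dots,m\}$ and set $w_0=x_k$.
4. For $t=0,\dots,t_k-1$, draw a uniform mini-batch $I_t$ of size $b$ and set
$$\hat g_t=\nabla F(x_k)+\frac1b\sum_{i\in I_t}\big(\nabla f_i(w_t)-\nabla f_i(x_k)\big),\qquad w_{t+1}=\operatorname{prox}_{\eta_kR}(w_t-\eta_k\hat g_t).$$
5. Set $x_{k+1}=w_{t_k}$.

We use three conventions.

a) The selection of $g_k$ may depend on the past in any measurable way. The expectation $E_k$ is conditional on the history through line 2 of epoch $k$.

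b) In the proofs, we generate all of $w_1,\dots,w_m$ and draw $t_k$ afterwards. This does not change the law of the iterates.

c) The letters $C,c$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants.

**Assumption 1** Each $f_i$ is convex with an $L_F$-Lipschitz gradient, $h:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz with $G>0$, and $\lambda_2\ge0$. The function $P$ is $\mu$-strongly convex with minimizer $w_*$. We put $L=L_F+\lambda_2\ge\mu$ and $\kappa=L/\mu$.

**Assumption 2** The parameters satisfy $m\ge\max\{b,8\}\kappa$ and $0<\eta_0\le b/(m\mu)$.

Write

$$\tau_k=m\eta_k,\qquad S_k=\sum_{j<k}\tau_j,\qquad U_k=t_k/m,\qquad \Delta_k=P(x_k)-P(w_*).$$

Let $f=F+\frac{\lambda_2}2\|\cdot\|^2$ and $\xi_k=g_k-\nabla f(x_k)\in\partial h(x_k)$. Put $a_k=s_k^T(\xi_{k+1}-\xi_k)/\|s_k\|\in[0,2G]$, with $a_k=0$ if $s_k=0$. Then

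$$\mu\|s_k\|^2\le s_k^Ty_k\le L\|s_k\|^2+a_k\|s_k\|.\tag{3}$$

In particular, $\tau_k\le b/\mu$ for all $k$.

Call an index $j\ge1$ a *collapse* if $\tau_j<\min\{b/(2L),S_j/j\}$. If $k+1$ is a collapse, it uses the BB quotient and $s_k^Ty_k>2L\|s_k\|^2$. Hence $\varepsilon<s_k^Ty_k<2a_k\|s_k\|$, which gives

$$\|s_k\|>\frac{\varepsilon}{4G},\qquad \tau_{k+1}>\frac{b\varepsilon}{4a_k^2}\ge\frac{b\varepsilon}{16G^2}.\tag{4}$$

By induction, every $\tau_k$ is at least $\min\{\tau_0,b/(2L),b\varepsilon/(16G^2)\}$.

The first lemma follows the argument of Xiao and Zhang (2014). We compare with a proximal point instead of $w_*$, so that the bound remains useful for very small steps.

**Lemma 1** Under Assumptions 1 and 2, $E_k\Delta_{k+1}\le(1-\rho_k)\Delta_k$, where $\rho_k=\dfrac{\mu\tau_k}{2(1+\mu\tau_k)}$.

**Proof** Drop the index $k$, and let $B_F(z,w)=F(z)-F(w)-\nabla F(w)^T(z-w)$. Since $\eta L\le1$, proximal optimality gives, for every $z$,

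$$P(w_{t+1})-P(z)\le\frac{\|w_t-z\|^2-\|w_{t+1}-z\|^2}{2\eta}-B_F(z,w_t)-(\hat g_t-\nabla F(w_t))^T(w_{t+1}-z).$$

Compare $w_{t+1}$ with the exact proximal gradient step. By unbiasedness and nonexpansiveness, the expectation of the last term over $I_t$, including its sign, is at most

$$\eta E\|\hat g_t-\nabla F(w_t)\|^2\le\frac{\eta}{bn}\sum_i\|\nabla f_i(w_t)-\nabla f_i(x)\|^2\le\frac{4L\eta}{b}\big[B_F(z,w_t)+B_F(x,z)\big].$$

Here $4L\eta/b\le1/2$. Averaging over $t$ yields

$$E_kP(x_{k+1})\le P(z)+\frac{\|x-z\|^2}{2\tau}+\frac12B_F(x,z).$$

Take $z=\operatorname{prox}_{\tau P}(x)$. Then $B_F(x,z)\le P(x)-P(z)-\|x-z\|^2/\tau$, so $E_kP(x_{k+1})\le\frac12(P(x)+P(z))$. Comparing $z$ with $(x+\mu\tau w_*)/(1+\mu\tau)$ in the proximal problem gives $P(z)-P(w_*)\le\Delta_k/(1+\mu\tau)$. ∎

### TURNING OF THE TRAJECTORY

Let $p_k$ be the minimum-norm element of $\partial P(x_k)$. Define

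$$u_k=-\frac{s_k}{t_k\eta_k},\quad \nu=\frac{L\varepsilon}{4G},\quad \nu_k=\sqrt{\|p_k\|^2+\nu^2},\quad \hat p_k=\frac{p_k}{\nu_k},\quad r_k=\frac{\nu_{k+1}}{\nu_k},\quad \Psi_k=2\log\frac{\nu_k}{\nu}.$$

Epoch $k$ is *short* if $L\tau_k\le1/2$. With $|z|_1=\|z\|_1/\sqrt d\le\|z\|$, we measure the turning in a short epoch by

$$X_k=\frac{\|u_k-p_k\|^2+\|p_{k+1}-p_k\|^2}{\nu_k^2},\qquad Y_k=\frac{|u_k-p_k|_1+|p_{k+1}-p_k|_1}{\nu_k}+|1-r_k|.$$

For other epochs, put $X_k=Y_k=1$.

The norm of the least subgradient decreases along subgradient flows (Brézis 1973) and proximal point sequences (Güler 1991). The next lemma is a quantitative version for the noisy, randomly stopped inner loop.

**Lemma 2** In a short epoch, $\|s_k\|\le\|p_k\|/L$ and

$$E_kX_k\le6(\Psi_k-E_k\Psi_{k+1})+CL\tau_k.$$

**Proof** Fix the mini-batches, drop $k$, and let $\operatorname{av}$ denote the average over $t=1,\dots,m$. There are $\zeta_t\in\partial h(w_t)$ such that

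$$v_t:=(w_{t-1}-w_t)/\eta=\hat g_{t-1}+\lambda_2w_t+\zeta_t.$$

Put $\pi_t=\nabla f(x)+\zeta_t$ and $q_t=\nabla f(w_t)+\zeta_t\in\partial P(w_t)$. Both $v_t$ and $q_t$ lie within $L\bar r$ of $\pi_t$, where $\bar r=\max_t\|w_t-x\|$.

The vectors $\pi_t$ and $p$ are subgradients of $\varphi(w)=\nabla f(x)^Tw+h(w)$ at $w_t$ and $x$. Thus $(\pi_t-p)^T(w_t-x)\ge0$, which implies

$$\|w_t-x\|\le\|w_{t-1}-x\|+\eta(\|p\|+L\bar r).$$

Hence $\bar r\le2\tau\|p\|$. This proves the first claim and gives

$$\|v_t-\pi_t\|,\ \|q_t-\pi_t\|\le\sigma:=2L\tau\|p\|\le\|p\|.\tag{5}$$

By convexity,

$$p^T(w_m-x)\le\varphi(w_m)-\varphi(x)\le\sum_t\pi_t^T(w_t-w_{t-1}).$$

Therefore $\operatorname{av}(\pi_t-p)^Tv_t\le0$, and so $\operatorname{av}(\pi_t-p)^T\pi_t\le\sigma\operatorname{av}\|\pi_t-p\|$. This first gives $\operatorname{av}\|\pi_t-p\|^2\le4\|p\|^2$, and then

$$\operatorname{av}\big(\|\pi_t\|^2+\|\pi_t-p\|^2\big)\le\|p\|^2+4\sigma\|p\|.$$

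By (5), replacing either occurrence of $\pi_t$ by $q_t$ or $v_t$ costs at most $C\sigma\|p\|$.

Let $p^{(t)}$ be the minimum-norm element of $\partial P(w_t)$. It satisfies $\|p^{(t)}\|^2+\|q_t-p^{(t)}\|^2\le\|q_t\|^2$. With $\mathcal D=\|p\|^2-\operatorname{av}\|p^{(t)}\|^2+C\sigma\|p\|$, we obtain

$$\operatorname{av}\|v_t-p\|^2\le\mathcal D,\qquad \operatorname{av}\|p^{(t)}-p\|^2\le2\mathcal D.$$

For the running means $u^{(t)}=\frac1t\sum_{j\le t}v_j$, Hardy's inequality gives $\operatorname{av}\|u^{(t)}-p\|^2\le4\operatorname{av}\|v_t-p\|^2$. Since $(u_k,p_{k+1})=(u^{(t_k)},p^{(t_k)})$ and $t_k$ is uniform,

$$E_kX_k\le6E_k(1-r_k^2)+CL\tau_k.$$

Finally, $1-r_k^2\le\Psi_k-\Psi_{k+1}$. ∎

For the $\ell_1$ norm, the turning can be bounded without squaring it.

**Lemma 3** Let $h=\lambda_1\|\cdot\|_1$ and $\Psi_k'=\Psi_k+|\hat p_k|_1$. In a short epoch,

$$E_kY_k\le(2+\log m)\big(\Psi'_k-E_k\Psi'_{k+1}+CL\tau_k\big).$$

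**Proof** Keep the preceding notation. Let $\mathcal B$ be the box with opposite corners $0$ and $p$, and let $\chi(z)=z-\operatorname{proj}_{\mathcal B}z$. The map $\chi$ acts coordinatewise, is nondecreasing, and satisfies $\chi(p)=0$ and $\chi(z)^Tz\ge\|\chi(z)\|^2$.

Put $\pi_0=p$. Since $\varphi$ is separable, for each coordinate $i$ the pairs $(w_t^i,\chi(\pi_t)^i)$, $0\le t\le m$, form a monotone subset of $\mathbb R^2$. Such a set is cyclically monotone, so $\sum_{t\ge1}\chi(\pi_t)^Tv_t\le0$. By (5) and the Cauchy-Schwarz inequality, $\operatorname{av}\operatorname{dist}(\pi_t,\mathcal B)\le\sigma$.

Each coordinate of $p^{(t)}$ lies between $0$ and the corresponding coordinate of $q_t$. Hence both $v_t$ and $p^{(t)}$ have average distance at most $2\sigma$ from $\mathcal B$, and $|v_t|_1\ge|p^{(t)}|_1-2\sigma$. Every $z$ satisfies

$$|z-p|_1\le|p|_1-|z|_1+2\operatorname{dist}(z,\mathcal B),\qquad \|z\|\le\|p\|+\operatorname{dist}(z,\mathcal B).$$

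The first inequality bounds both $\operatorname{av}|v_t-p|_1$ and $\operatorname{av}|p^{(t)}-p|_1$ by $|p|_1-\operatorname{av}|p^{(t)}|_1+6\sigma$. Passing from $v_t$ to $u^{(t)}$ costs a factor of at most $1+\log m$. Also,

$$(|p_k|_1-|p_{k+1}|_1)/\nu_k\le|\hat p_k|_1-|\hat p_{k+1}|_1+|1-r_k|.$$

Consequently,

$$E_kY_k\le(2+\log m)\,E_k\big[|\hat p_k|_1-|\hat p_{k+1}|_1+2|1-r_k|+12L\tau_k\big].$$

The second inequality for $z$ gives $E_k(r_k-1)_+\le2\sigma/\nu_k\le4L\tau_k$. The claim follows from $2|1-r_k|\le\Psi_k-\Psi_{k+1}+4(r_k-1)_+$. ∎

### LIMITING STEP SIZE AND CONVERGENCE

**Theorem 1** Let Assumptions 1 and 2 hold, and let $0<\beta<1/3$. Put

$$A=L+\frac1{\tau_0},\qquad Q=\frac{G^2}{b\varepsilon A},\qquad \Lambda=\log\left[\frac m\beta\Big(1+\frac1{\mu\tau_0}\Big)\Big(1+\frac{\Delta_0}\varepsilon+\frac{G^2}{\mu\varepsilon}\Big)\right].$$

With a sufficiently large absolute constant $C$, define $M$ in one of three ways:

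(a) for arbitrary $h$ and arbitrary subgradients, $M=CA(1+\beta^{-1}\Lambda^3Q^{1/2})$;

(b) for $h=\lambda_1\|\cdot\|_1$, $G=\lambda_1\sqrt d$ and arbitrary subgradients, $M=CA(1+\beta^{-1}\Lambda^3Q^{1/3})$;

(c) for arbitrary $h$ and $g_k=p_k$, $M=CA\beta^{-5}\Lambda^{12}$.

With probability at least $1-3\beta$, there is $k_0\le Cb\Lambda M/\mu$ such that, for all $k\ge k_0$,

$$\tau_k=\tau_\infty\ge\frac1M,\qquad \Delta_k\le\frac{\Delta_0}{\beta}\exp\Big(-\frac{\mu(k-k_0)}{4M}\Big).$$

**Proof** *Step 1: the BB branch stops.* By Lemma 1, $\Delta_k\exp(\sum_{j<k}\rho_j)$ is a nonnegative supermartingale. By Ville's inequality, there is an event $\mathcal E$ of probability at least $1-\beta$ on which

$$\Delta_k\le\frac{\Delta_0}\beta\exp\Big(-\sum_{j<k}\rho_j\Big)\le\frac{\Delta_0}\beta e^{-\mu S_k/(4b)}\quad\text{for all }k.\tag{6}$$

On $\mathcal E$, strong convexity gives $\|s_k\|^2\le8\Delta_0e^{-\mu S_k/(4b)}/(\beta\mu)$. By (3), $s_k^Ty_k\le\varepsilon$ once $S_k\ge Cb\Lambda/\mu$. After enlarging $C$, every index $j$ that uses the BB quotient therefore has

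$$S_{j+1}\le\bar S:=Cb\Lambda/\mu.\tag{7}$$

Note that $0\le\log(\bar S/\tau_0)\le C\Lambda$.

*Step 2: the total turning is small.* Let $\theta$ be the first $k$ with $\Delta_k>\Delta_0/\beta$ or $S_{k+1}>\bar S$. This stopping time is bounded because the steps are bounded below.

We have $\|p_k\|\le L\|x_k-w_*\|+2G$, so $\|p_k\|^2\le4L^2\Delta_k/\mu+8G^2$. Hence $\Psi_0\le C\Lambda$. By Lemma 1 and Jensen's inequality, also $E_k\Psi_{k+1}\le C\Lambda$ for $k<\theta$. Together with Lemma 2, this shows that every epoch $k<\theta$, short or not, satisfies

$$E_kX_k\le6(\Psi_k-E_k\Psi_{k+1})+C\Lambda L\tau_k.$$

Divide by $S_{k+1}$, which is known before the inner loop, and sum. Since $\Psi_k\ge0$ and $S_k$ increases,

$$\sum_{k<\theta}\frac{\Psi_k-\Psi_{k+1}}{S_{k+1}}\le\frac{\Psi_0}{\tau_0},\qquad \sum_{k<\theta}\frac{\tau_k}{S_{k+1}}\le1+\log\frac{\bar S}{\tau_0}.$$

Thus $E\sum_{k<\theta}X_k/S_{k+1}\le C\Lambda^2A$. In case (b), Lemma 3 gives $E\sum_{k<\theta}Y_k/S_{k+1}\le C\Lambda^3A$ in the same way.

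On $\mathcal E$, all collapses precede $\theta$. Put $W=C\Lambda^2A/\beta$. By Markov's inequality, we may assume that every collapse $N$ satisfies

$$1+\sum_{k<N}X_k\le WS_{N+1},\qquad\text{and in case (b),}\quad\sum_{k<N}Y_k\le\Lambda WS_{N+1}.\tag{8}$$

Each of these two bounds discards probability at most $\beta$.

*Step 3: collapses are rare.* Let $M_*=\sup_{k\ge1}k/S_k<\infty$, and let $J_N$ count the collapses up to $N$. We show that $J_N\le\Gamma S_{N+1}$ at every collapse $N$, where in the three cases

$$\Gamma=C(AQM_*W)^{1/3},\qquad \Gamma=C(AQ\Lambda^2W^2)^{1/3},\qquad \Gamma=C\Lambda W^{1/5}(M_*/\beta)^{4/5}.\tag{9}$$

Suppose that $X_k<1/4$ and $k+1$ is a collapse. Then epoch $k$ is short, and Lemma 2 and (4) give $\|p_k\|>\nu$. Hence

$$\|u_k\|\ge(2^{-1/2}-2^{-1})\nu_k\ge\nu_k/5.\tag{10}$$

Put $\omega_k=\sqrt{X_k}$ in case (a) and $\omega_k=X_k+Y_k$ in case (b). With $\phi_k=\hat p_k^T\xi_k\in[-G,G]$, we claim that every $k$ satisfies

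$$\tfrac15a_k\mathbf 1\{k+1\text{ is a collapse}\}\le\phi_k-\phi_{k+1}+CG\omega_k.\tag{11}$$

This is immediate if $X_k\ge1/4$. Otherwise, by (10), the left side is at most

$$\frac{a_k\|u_k\|}{\nu_k}=\phi_k-\phi_{k+1}+\frac{(u_k-p_k)^T(\xi_k-\xi_{k+1})+(p_{k+1}-p_k)^T\xi_{k+1}}{\nu_k}+(1-r_k)\phi_{k+1}.$$

In case (a), use $\|\xi\|\le G$ and $|1-r_k|\le\sqrt{X_k}$. In case (b), use $|\xi^Tz|\le G|z|_1$. This proves (11).

By Hölder's inequality, (4) and the sum of (11),

$$J_N^3\le S_{N+1}\Big(\sum_{\text{collapses }j\le N}\tau_j^{-1/2}\Big)^2\le CAQ\,S_{N+1}\Big(1+\sum_{k<N}\omega_k\Big)^2.$$

Case (b) now follows from (8). Case (a) follows from (8), the Cauchy-Schwarz inequality and $N+1\le M_*S_{N+1}$.

In case (c), call a collapse $k+1$ *slow* if $\tau_{k+1}<2\tau_k$. If $k$ is not a collapse, then $\tau_k\ge\min\{b/(2L),S_{k+1}/(k+1)\}$. So every run of consecutive collapses begins with a slow one. Collapsed steps lie in $[b\varepsilon/(16G^2),b/(2L)]$ and can double at most $C\Lambda$ times in succession. Hence $J_N$ is at most $C\Lambda$ times the number of slow collapses up to $N$.

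Every slow collapse $k+1$ has $X_k\ge U_k^2/100$. This is clear if $X_k\ge1/4$. Otherwise, (10) gives

$$2\tau_k>\tau_{k+1}\ge\frac{\|s_k\|}{\|p_{k+1}-p_k\|}\ge\frac{U_k\tau_k}{5\sqrt{X_k}}.$$

By Hölder's inequality, the number of slow collapses up to $N$ is therefore at most

$$C\sum_{k<N}X_k^{1/5}U_k^{-2/5}\le C\Big(\sum_{k<N}X_k\Big)^{1/5}\Big(\sum_{k<N}U_k^{-1/2}\Big)^{4/5}.$$

The variables $U_k^{-1/2}$ are independent and identically distributed with mean at most $2$. By the maximal inequality for sample means, $\sum_{k<N}U_k^{-1/2}\le2N/\beta$ for all $N$, except with probability $\beta$. This proves (9) in case (c).

*Step 4: the mean stays large.* Let $H_j=\max\{j/S_j,2L/b\}$, so that $H_1\le2A$. If $j$ is not a collapse, then $H_{j+1}\le H_j$. At a collapse, $H_{j+1}\le H_j+1/S_{j+1}$.

The $i$-th collapse $j$ has $S_{j+1}\ge\max\{\tau_0,i/\Gamma\}$, and $i\le\Gamma\bar S$ by (7). Therefore

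$$M_*\le2A+\int_0^{\Gamma\bar S}\min\Big\{\frac1{\tau_0},\frac\Gamma x\Big\}\,dx\le2A+C\Lambda\Gamma.$$

Substituting (9) and solving for $M_*$ bounds $M_*/A$, in the three cases, by

$$4+C\Lambda^{5/2}(Q/\beta)^{1/2},\qquad 2+C\Lambda^3\beta^{-2/3}Q^{1/3},\qquad 4+C\Lambda^{12}\beta^{-5}.$$

Thus $M_*\le M$. By (7), no index $j\ge M\bar S$ uses the BB quotient. Appending the mean to a list does not change its mean, so from then on $\tau_k=\tau_\infty\ge1/M$. Since $M\ge\mu$, these epochs have $\rho_k\ge\mu/(4M)$, and (6) completes the proof. ∎

### COMPLEXITY ANALYSIS

An epoch uses at most $n+2bm$ component gradients. With probability at least $1-3\beta$, Theorem 1 therefore gives $\Delta_k\le\delta<\Delta_0$ after

$$C(n+2bm)\frac M\mu\Big(b\Lambda+\log\frac{\Delta_0}{\beta\delta}\Big)\tag{12}$$

evaluations. If $\eta_0\ge1/(mL)$ and $\beta$ is fixed, then

$$\frac M\mu=\tilde O\left(\kappa\Big[1+\Big(\frac{G^2}{bL\varepsilon}\Big)^{\vartheta}\Big]\right),$$

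where $\vartheta$ is as in (2) and the tilde hides powers of $\Lambda$.

## RESULTS AND DISCUSSION

We test the sharpness of Theorem 1 on problems whose trajectories can be computed exactly. They have identical components and condition number one, so neither gradient noise nor ill-conditioning causes the slowdown. Activating coordinates one after another is a device from classical oracle lower bounds (Nemirovski & Yudin 1983).

**Theorem 2** Let $\vartheta\in\{1/2,1/3\}$ and $\mu,G,\varepsilon>0$. Suppose that $b\le n$, $m\ge\max\{b,8\}$ and $\tau_0\le1/\mu$, and that $Q_0=G^2\tau_0/(b\varepsilon)$ exceeds an absolute constant. There are a problem satisfying Assumption 1 with $L=\mu$, a point $x_0\ne w_*$ and a subgradient selection such that, with probability at least $0.9$, the step freezes and

$$\tau_\infty\le C\tau_0\frac{\log Q_0}{Q_0^{\vartheta}},\qquad \Delta_k\ge c\,\Delta_0\exp\Big(-Ck\mu\tau_0\frac{\log Q_0}{Q_0^{\vartheta}}\Big)\quad\text{for all }k.$$

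For $\vartheta=1/3$, the regularizer is $\lambda_1\|\cdot\|_1$ with $G=\lambda_1\sqrt d$, and the selection uses the usual convention $\operatorname{sign}(0)=0$.

**Proof** *Step 1: the instances.* We choose integers $N,D,r$ below, with $\varrho=r/D\ge1/N$. Let $d=D+1$, index the coordinates by $0,\dots,D$, and put

$$\lambda_2=0,\qquad\gamma=\frac{\tau_0}N,\qquad v=\frac{G}{bN\sqrt\varrho}\le G,\qquad\alpha=\frac{v}{\mu\sqrt D},\qquad z=(1,\alpha,\dots,\alpha).$$

Let $\mathcal O=\{w:w^1,\dots,w^D\le0\}$.

For $\vartheta=1/2$, take $f_i(w)=\frac\mu2\|w-z\|^2$ and $h(w)=G\operatorname{dist}(w,\mathcal O)$. At $w\in\mathcal O$, select the subgradient of $h$ with entries $G/\sqrt r$ on the last $r$ vanishing coordinates among $1,\dots,D$, and zero entries elsewhere. If fewer than $r$ vanish, use all of them.

For $\vartheta=1/3$, take $r=d$, $\lambda_1=G/\sqrt d$, $h=\lambda_1\|\cdot\|_1$ and $f_i(w)=\frac\mu2\|w-z'\|^2$, where $z'=z+\frac{\lambda_1}\mu(1,-1,\dots,-1)$.

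Put $\varsigma=1-e^{-60\mu\tau_0}\asymp\mu\tau_0$ and $\Pi_i=1-i\varsigma/D\ge e^{-60}$. Consider the curve

$$w^0(\Pi)=1+\alpha\sqrt D\,\Pi,\qquad w^i(\Pi)=\alpha\min\{0,1-\Pi/\Pi_i\}\quad(1\le i\le D),$$

for $0\le\Pi\le1$, and start from $x_0=w(1)$.

Let $\mu\eta\le1/8$. At a point of this curve, coordinates $1,\dots,D$ of $w-\mu\eta(w-z)$ are at most $\mu\eta\alpha\le\eta G/\sqrt D$. In both instances, an inner step therefore returns the projection of this vector onto $\mathcal O$. Thus it replaces $\Pi$ by $(1-\mu\eta)\Pi$, and the minimizer is $w(0)$. On the curve, $P$ equals $\frac\mu2\|w-z\|^2$ plus a constant, so

$$P(w(\Pi))-P(w_*)\asymp v^2\Pi^2/\mu.\tag{13}$$

*Step 2: one epoch.* Suppose $\tau_k\le\tau_0$ and put $T=t_k\eta_k$. The epoch lowers $\Pi$ by at most $\mu T$, so $\|s_k\|\le CvT$.

Call the epoch *interior* if it ends with $\Pi\ge\Pi_D$. In that case the drop in $\Pi$ is $\asymp\mu T$, and $\|s_k\|\asymp vT$. Suppose also that the drop is at least $4\varsigma/D$. Then $J\asymp DT/\tau_0$ coordinates become zero. Their displacements increase with the index, are at most $C\alpha\mu T$, and have mean at least $c\alpha\mu T$.

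In both instances, $s_k^T(\xi_{k+1}-\xi_k)$ equals $G/\sqrt r$ times the sum of the last $\min\{J,r\}$ of these displacements. Hence it is

$$\asymp\frac{GvT}{\sqrt\varrho}\min\{T/\tau_0,\varrho\}=bv^2T\min\{T/\gamma,N\varrho\}.$$

The smooth contribution $\mu\|s_k\|^2$ is at most a constant multiple of this. It follows that

$$s_k^Ty_k\asymp bv^2T\min\{T/\gamma,N\varrho\},\qquad \frac{b\|s_k\|^2}{s_k^Ty_k}\asymp\max\Big\{\gamma,\frac T{N\varrho}\Big\}.\tag{14}$$

Fix an absolute integer $C_0$ such that both relations hold within a factor $C_0$. Take $D=C_1mN$, where the absolute integer $C_1$ is large enough that the drop condition holds in every interior epoch with $\tau_k\ge\gamma/C_0$. For $\vartheta=1/2$, take $r=2C_0C_1m$. For large $N$, both instances then have $N\varrho\ge2C_0$.

By induction, if epochs $0,\dots,k$ are interior, then

$$\gamma/C_0\le\tau_{k+1}\le\tau_0,\qquad\text{and}\quad\tau_{k+1}\le\max\{C_0\gamma,\tau_k/2\}\ \text{ in the BB branch}.\tag{15}$$

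*Step 3: the mean falls to $C\gamma$.* Put $q=1/(20C_0\log N)$. Let $N$ be the largest integer with $\varepsilon<bv^2q^2\gamma/C_0$, that is, with

$$400C_0^3N^3\varrho\log^2N<Q_0.$$

Since $N^3\varrho\asymp N^{1/\vartheta}$, we have

$$N\ge cQ_0^{\vartheta}/\log Q_0,\qquad\varepsilon\asymp bv^2\gamma/\log^2N.\tag{16}$$

While the epochs are interior, (14) and (15) show that index $j$ can use the mean only if $U_{j-1}<C_0q$. The variable

$$Z=\sum_{j=1}^Nj^{-1}\mathbf 1\{U_{j-1}<C_0q\}$$

has expectation at most $1/10$. We work on the event $Z\le1$, which has probability at least $0.9$.

Let $V_k=S_k+\tau_{k-1}$, so that $V_1=2\tau_0$. Suppose that epochs $0,\dots,k-1$ are interior. If index $k$ uses the BB quotient, (15) gives $V_{k+1}\le V_k+2C_0\gamma$. If it uses the mean, $V_{k+1}\le(1+2/k)V_k$. For $k\le N'=\lfloor N/C_0\rfloor$, this gives

$$S_{k+1}\le V_{k+1}\le e^{2Z}(2\tau_0+2C_0\gamma k)<30\tau_0.$$

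Epoch $k$ then ends with $\Pi\ge e^{-2\mu S_{k+1}}\ge\Pi_D$. By induction, all epochs through $N'$ are interior.

Consequently, at some $k_1\in[N'/2,N']$, both $\tau_{k_1}$ and $S_{k_1+1}/(k_1+1)$ are at most $60\tau_0/N'\le120C_0\gamma$. By (15), the steps and their means obey this bound through the first non-interior epoch $K>N'$. Such an epoch exists because the steps are bounded below.

*Step 4: the step freezes.* The step $\tau_{K+1}$ is either the mean or at most $b\|s_K\|^2/\varepsilon\le C\gamma\log^2N$. For large $N$, it is at most $\tau_0$ and leaves the mean below $C\gamma$.

After epoch $K$, coordinates $1,\dots,D$ all vanish and $\xi_k$ is constant. By (16) and induction, every $k>K$ satisfies

$$s_k^Ty_k=\mu\|s_k\|^2\le C\mu v^2\gamma^2\log^4N\le C\varepsilon\frac{\log^6N}N\le\varepsilon.$$

The step therefore freezes at $\tau_\infty\le C\gamma$, and $S_k\le31\tau_0+Ck\gamma$ for all $k$. The theorem follows from $\Pi\ge e^{-2\mu S_k}$, (13) and (16). ∎

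The same instances show what happens without the threshold.

**Corollary 1** Run Algorithm 1 with $\varepsilon=0$ and the other parameters as in Theorem 2. For small $\delta$, there are instances on which every realization needs at least $cG^2/(b^2\mu\delta)$ epochs to reach $\Delta_k\le\delta$. For the $\ell_1$ norm with $\operatorname{sign}(0)=0$, the corresponding bound is $cG/(b\sqrt{\mu\delta})$.

**Proof** The mean is never used, so Step 3 holds for every large $N$ with $Z$ replaced by $0$. By (13), $\Delta_k\ge cv^2/\mu$ for $k\le N/C_0$. In the two instances, $v^2\asymp G^2/(b^2N)$ and $v^2\asymp G^2/(b^2N^2)$. Take the largest $N$ for which this lower bound exceeds $\delta$. ∎

The instances of Theorem 2 are admissible for every $L\ge\mu$. If $\tau_0\le1/L$, then $A\asymp1/\tau_0$ and $Q\asymp Q_0$. Theorems 1 and 2 then agree on $\tau_\infty$ in all parameters up to logarithms, which establishes (2) for $\vartheta=1/2$ and $1/3$. The case $\vartheta=0$ is attained by starting so close to the minimizer of a smooth problem that the step never changes. For $1/L<\tau_0\le1/\mu$, the exponents of $\varepsilon$ and $G$ remain exact, but the bounds differ by a factor $(L\tau_0)^{1-\vartheta}$.

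Table 2 collects the consequences. Its third column follows from (12) and Theorem 2, since $\Delta_0/\varepsilon\to\infty$ in our instances as $\varepsilon\to0$.

TABLE 2. Worst case over all dimensions, for fixed $L,\mu,G,b,m,\beta$, fixed $\tau_0\le1/\mu$ and bounded $\Delta_0$

| Setting | Limiting step | Epochs to accuracy $\delta$, with $\varepsilon=\delta$ | Epochs with $\varepsilon=0$ |
|---|---|---|---|
| General $h$ | $\tilde\Theta(\varepsilon^{1/2})$ | $\tilde\Theta(\delta^{-1/2})$ | $\Omega(\delta^{-1})$ |
| $\ell_1$ norm | $\tilde\Theta(\varepsilon^{1/3})$ | $\tilde\Theta(\delta^{-1/3})$ | $\Omega(\delta^{-1/2})$ |
| Minimum-norm subgradients | $\tilde\Theta(1)$ | polylogarithmic in $1/\delta$ | not treated |

Theorem 2 rules out any contraction factor below one that is independent of $\varepsilon$ and $G$. Theorem 1 of Shi, Shuib and Alwadood (2026) therefore does not hold as stated. It fails even for the $\ell_1$ norm with $\tau_0=1/\mu$, where simply keeping the initial step would contract the expected error by $3/4$ per epoch (Lemma 1). This does not contradict their experiments, since our result concerns the worst case.

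The threshold was introduced to prevent excessively long steps. Table 2 shows that, together with the mean, it also protects against short ones and improves the worst-case complexity by a polynomial factor.

Theorem 1(c) traces the remaining polynomial loss to the choice of subgradient. For the elastic net, the minimum-norm choice costs $O(d)$ operations: at each coordinate with $x_k^i=0$, soft-threshold $\nabla_if(x_k)$ at level $\lambda_1$. Leaving $h$ out of the secant, as Yu et al. (2020) do, also prevents collapses.

## CONCLUSION

We determined the worst-case limiting step size of mS2GD-PDSBB, and with it the linear rate, up to logarithmic factors. The dependence on the threshold is a square root for general Lipschitz regularizers and a cube root for the $\ell_1$ norm. It is at most polylogarithmic for minimum-norm subgradients. The constants and logarithmic powers have not been optimized. The dimension of our instances grows as $\varepsilon$ decreases, so the worst case in fixed dimension remains open, as does the exact dependence on $\eta_0$ above $1/(mL)$.

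## REFERENCES

Barzilai, J. & Borwein, J.M. 1988. Two-point step size gradient methods. *IMA Journal of Numerical Analysis* 8(1): 141-148.

Brézis, H. 1973. *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*. Amsterdam: North-Holland.

Güler, O. 1991. On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization* 29(2): 403-419.

Jin, C., Xu, S., Xie, B., Zhou, K., Jia, F., Cheng, J. & Zeng, T. 2026. Adaptive Bregman proximal stochastic gradient with a stabilized Barzilai-Borwein step size. arXiv:2608.12009.

Konečný, J., Liu, J., Richtárik, P. & Takáč, M. 2016. Mini-batch semi-stochastic gradient descent in the proximal setting. *IEEE Journal of Selected Topics in Signal Processing* 10(2): 242-255.

Li, B., Wang, L. & Giannakis, G.B. 2020. Almost tune-free variance reduction. *Proceedings of the 37th International Conference on Machine Learning*. arXiv:1908.09345.

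Nemirovski, A.S. & Yudin, D.B. 1983. *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley.

Shi, W., Shuib, A. & Alwadood, Z. 2026. A mini-batch algorithm with adaptive learning rate strategy. *Sains Malaysiana* 55(3): 491-501.

Tan, C., Ma, S., Dai, Y.H. & Qian, Y. 2016. Barzilai-Borwein step size for stochastic gradient descent. *Advances in Neural Information Processing Systems*. pp. 685-693.

Xiao, L. & Zhang, T. 2014. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization* 24(4): 2057-2075.

Yang, Z., Wang, C., Zang, Y. & Li, J. 2018. Mini-batch algorithms with Barzilai-Borwein update step. *Neurocomputing* 314: 177-185.

Yu, T., Liu, X.W., Dai, Y.H. & Sun, J. 2020. A variable metric mini-batch proximal stochastic recursive gradient algorithm with diagonal Barzilai-Borwein stepsize. arXiv:2010.00817.
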